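# A Short Proof of the Initialization-Robustness Guarantee for Training-Free Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hemachandra et al. (2023) bound the difference between the output variance of a trained infinite-width ReLU network and a multiple of the Gaussian process variance built from its neural tangent kernel. We give a short proof of their theorem, including its explicit constants. Both variances are quadratic forms in the same vector, and nonnegativity of the Gaussian process variance bounds the length of that vector. The two kernels are comparable because the ReLU covariance does not decrease with depth. One lemma replaces the nine auxiliary results of the original proof, and the resulting bound is linear instead of quadratic in the inverse smallest eigenvalue of the kernel matrix.

## 1. Introduction

The prediction of a trained neural network (NN) depends on its random initialization. To choose training data that make this dependence small, Hemachandra et al. (2023), cited below as [H], replace the output variance $\sigma^2_{\rm NN}$ by a cheaper quantity $\sigma^2_{\rm NTKGP}$. This is the posterior variance of a Gaussian process (GP) whose covariance is the neural tangent kernel (NTK). Their main result ([H], Theorem 3.1, stated formally as Theorem A.13) bounds $|\sigma^2_{\rm NN}-\alpha\sigma^2_{\rm NTKGP}|$ for suitable constants $\alpha>0$.

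Their proof, the only one we know of, has two stages. The first builds upper and lower envelopes for the kernels of every layer and divides one envelope by another, separately for networks with and without bias. It takes five lemmas, two corollaries and two theorems. The second splits the difference of the variances into four terms and estimates each of them.

We replace both stages.

- **(a)** We compare the layers with each other *at the same pair of inputs*. This bounds the ratio of the kernels on both sides in two lines, with no envelopes. One short induction then recovers the finer constant of [H], with or without bias (App. A.2).
- **(b)** We keep the difference of the variances as *one quadratic form*, and control it by the inequality $\sigma^2_{\rm NTKGP}\ge 0$ (App. A.3). This gives a sharper bound, and it repairs a step of the original proof that loses a factor of the training set size.

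No lemma of [H] is used. We take from earlier work only the standard formulas defining the kernels and the variances.

## 2. Problem Setup and Background

Let $\mathcal X$ be a nonempty set of at most $n$ training inputs, and let $x$ be a test input. For a kernel $\Theta$, we write $\Theta_{\mathcal X}$ for its matrix on $\mathcal X$, and $\Theta_{\mathcal Xx}=\Theta_{x\mathcal X}^\top$ for the column $(\Theta(z,x))_{z\in\mathcal X}$.

### 2.1. Neural Tangent Kernels

An infinite-width NN has two associated kernels: the covariance $\mathcal K$ of its output at initialization, and its NTK $\Theta$ (Jacot et al., 2018). Their ReLU formulas are recalled in App. A.1. Assume that $\lambda:=\lambda_{\min}(\Theta_{\mathcal X})>0$. After training to convergence on the squared loss, the variance of the output at $x$ over initializations is (Lee et al., 2019)

$$
\sigma^2_{\rm NN}(x|\mathcal X)=\mathcal K(x,x)-2\,\Theta_{x\mathcal X}\Theta_{\mathcal X}^{-1}\mathcal K_{\mathcal Xx}+\Theta_{x\mathcal X}\Theta_{\mathcal X}^{-1}\mathcal K_{\mathcal X}\Theta_{\mathcal X}^{-1}\Theta_{\mathcal Xx}.\tag{1}
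$$

### 2.2. Gaussian Processes

Noiseless GP regression with covariance $\Theta$, called NTKGP by He et al. (2020), has posterior variance

$$
\sigma^2_{\rm NTKGP}(x|\mathcal X)=\Theta(x,x)-\Theta_{x\mathcal X}\Theta_{\mathcal X}^{-1}\Theta_{\mathcal Xx}.\tag{2}
$$

## 3. Initialization-Robustness Guarantees

We first state the main theorem (Sec. 3.1), and then note that the same viewpoint gives a generalization bound (Sec. 3.2).

### 3.1. Quality of the Variance Approximation

**Theorem 3.1 (Informal).** *Consider an infinite-width ReLU network of depth $L\ge2$ with $|\Theta|\le B$ on the training and test inputs. There are $\alpha>0$ and $\beta=\mathcal O(\mathrm{poly}(n,B,L,\lambda^{-1}))$ such that*

$$
\big|\sigma^2_{\rm NN}(x|\mathcal X)-\alpha\,\sigma^2_{\rm NTKGP}(x|\mathcal X)\big|\le\beta .
$$

The formal theorem of [H] says more. It takes explicit constants $a_\pm$ for which

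$$
a_-\Theta\le\mathcal K\le a_+\Theta\quad\text{pointwise},\tag{3}
$$

allows every $\alpha\in[a_-,a_+]$, and gives

$$
\beta=\gamma+\frac{2n\gamma B}{\lambda}+\frac{n\gamma B^2}{\lambda^2},\qquad \gamma=B\max\{\alpha-a_-,\ a_+-\alpha\}.
$$

We prove this version, with the smaller bound $\gamma\big(1+\sqrt{nB/\lambda}\big)^2$.

In outline, $\Theta$ is a sum of $L+1$ terms lying in $[0,\mathcal K]$, the last of which equals $\mathcal K$. Hence (3) holds with $a_-=1/(L+1)$ and $a_+=1$. Next, with $v=(1,-\Theta_{\mathcal X}^{-1}\Theta_{\mathcal Xx})$, the difference to be bounded is $v^\top(\mathcal K-\alpha\Theta)v$. Its absolute value is at most $\gamma\|v\|_1^2$, and nonnegativity of (2) gives $\|v\|_1\le1+\sqrt{nB/\lambda}$. App. A contains the full proof, including the finer value of $a_+$ used in [H].

### 3.2. Consequence for the Generalization Error

**Theorem 3.2 (Informal).** *Suppose the target has bounded norm in the reproducing kernel Hilbert space (RKHS) of $\Theta$ and the label noise is sub-Gaussian. With high probability, the error at $x$ of the network trained with a ridge penalty is at most a constant times the regularized NTKGP standard deviation.*

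This corresponds to the second result of [H] (Theorem 3.3). It is not needed for Theorem 3.1. We state and prove it in App. B.

## 4. Related Works

The main theorem and the form of its constants are due to [H]. The closest earlier result is Proposition 2 of He et al. (2020), which gives $\sigma^2_{\rm NN}\le\sigma^2_{\rm NTKGP}$. Plenk et al. (2026) give an analogue for approximate covariances in classification. Since both variances then lie in $[0,B]$, this ordering already implies the informal statement with $\alpha=1/2$ and $\beta=B/2$. It does not give the formal bound, which is proportional to the kernel discrepancy $\gamma$.

Our ingredients are known in other settings. Lee et al. (2019) and He et al. (2020) write the random part of the trained network as the interpolation residual of the initial network. Its variance is therefore a kriging error under a misspecified covariance (Stein, 1999; Wang et al., 2020). In kernel interpolation, (2) is the squared power function and $\|\Theta_{\mathcal X}^{-1}\Theta_{\mathcal Xx}\|_1$ is the Lebesgue function. Relating these to the smallest eigenvalue goes back at least to Schaback (1995); see also De Marchi and Schaback (2010).

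The ReLU formulas are due to Cho and Saul (2009). The growth of ReLU correlations with depth is used, for example, by Hayou et al. (2019) and by Seleznova and Kutyniok (2022). App. B follows the argument of Vakili et al. (2021), with the initialization included in the noise term. Our contribution is to combine these ideas into a short proof of the theorem of [H].

## 5. Conclusion

The variance guarantee of [H] follows from monotonicity in depth and one quadratic form. The second step uses only (3) and the fact that $\Theta$ is a bounded positive semidefinite kernel. It therefore applies to any architecture for which (3) is available.

## A. Proof of Theorem 3.1

### A.1. Definitions of $\mathcal K$ and $\Theta$

Let $\phi(u)=\sqrt2\max(u,0)$. Suppose that $(u,u')$ is a centered Gaussian pair with correlation $r$, whose standard deviations have product $s$. Then $\mathbb E[\phi(u)\phi(u')]=s\rho(r)$ and $\mathbb E[\phi'(u)\phi'(u')]=\rho'(r)$ (Cho and Saul, 2009), where

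$$
\rho(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi},\qquad \rho'(r)=\frac{d\rho}{dr}=1-\frac{\arccos r}{\pi}.
$$

Both functions are nondecreasing maps from $[-1,1]$ to $[0,1]$. Since $\rho(1)=1$ and $\rho'\le1$,

$$
\rho(r)\ge\max(r,0).\tag{4}
$$

We use the kernel recursion of [H], with bias variance $\sigma_b^2\ge0$. Other indexing conventions are covered in App. A.4. At a pair of inputs $(z,z')$, put

$$
\mathcal K_0=z^\top z'+\sigma_b^2,\qquad \mathcal K_\ell=s_{\ell-1}\,\rho(r_{\ell-1})+\sigma_b^2,\tag{5}
$$

where $s_\ell=\sqrt{\mathcal K_\ell(z,z)\mathcal K_\ell(z',z')}$ and $r_\ell=\mathcal K_\ell/s_\ell\in[-1,1]$. If $s_0=0$, then $\sigma_b=0$ and one input is zero. All kernels vanish at such a pair, so we may assume $s_0>0$.

Put also $\Theta_0=0$ and $\Theta_\ell=\mathcal K_\ell+\rho'(r_{\ell-1})\Theta_{\ell-1}$. The two kernels are

$$
\mathcal K=\mathcal K_{L+1},\qquad \Theta=\Theta_{L+1}=\mathcal K+\sum_{\ell=1}^{L}\mathcal K_\ell\prod_{j=\ell}^{L}\rho'(r_j).\tag{6}
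$$

Each $\mathcal K_\ell$ and each $\rho'(r_j)$ is a second-moment kernel, hence positive semidefinite. By the Schur product theorem, so are $\Theta-\mathcal K$ and $\Theta$.

### A.2. Comparing $\mathcal K$ and $\Theta$

Set $t_\ell=\ell$ for all $\ell\ge0$. When $\sigma_b=0$, one may instead set $t_\ell=1$ for all $\ell\ge 0$. Define

$$
c_0=-1,\qquad c_\ell=\frac{t_{\ell-1}}{t_\ell}\rho(c_{\ell-1}),\qquad A=1+\sum_{\ell=1}^{L}\frac{t_\ell c_\ell}{t_{L+1}}\prod_{j=\ell}^{L}\rho'(c_j).\tag{7}
$$

For $\ell\ge1$ we have $c_\ell\in[0,1]$, so $A\ge1$.

**Lemma A.1.** *At every pair of inputs, $\ 0\le A\,\mathcal K\le\Theta\le(L+1)\,\mathcal K$.*

*Proof.* By (4) and (5), $0\le\mathcal K_1\le\dots\le\mathcal K_{L+1}=\mathcal K$. Every term of (6) therefore lies in $[0,\mathcal K]$, and $\mathcal K\le\Theta\le(L+1)\mathcal K$.

It remains to improve the lower constant from $1$ to $A$. Since $\mathcal K_\ell(z,z)=\mathcal K_0(z,z)+\ell\sigma_b^2$, the ratio $t_\ell/\mathcal K_\ell(z,z)$ is nondecreasing in $\ell$, and hence so is $t_\ell/s_\ell$. Starting from $r_0\ge c_0$, induction gives

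$$
r_\ell\ \ge\ \frac{s_{\ell-1}}{s_\ell}\rho(r_{\ell-1})\ \ge\ \frac{t_{\ell-1}}{t_\ell}\rho(c_{\ell-1})=c_\ell .
$$

As $s_{L+1}\ge\mathcal K$, it follows that $\mathcal K_\ell=s_\ell r_\ell\ge(t_\ell c_\ell/t_{L+1})\,\mathcal K$ for $1\le\ell\le L$. Substituting this and $\rho'(r_j)\ge\rho'(c_j)$ into (6) gives $\Theta\ge A\mathcal K$. $\square$

### A.3. Comparing $\sigma_{\rm NN}$ and $\sigma_{\rm NTKGP}$

**Theorem A.2 (Formal Version of Theorem 3.1).** *Suppose $|\mathcal X|\le n$, $\lambda=\lambda_{\min}(\Theta_{\mathcal X})>0$, and $|\Theta(z,z')|\le B$ for all $z,z'\in\mathcal X\cup\{x\}$. Let $a_\pm$ satisfy (3); by Lemma A.1, any $a_-\le1/(L+1)$ and $a_+\ge1/A$ do. For $\alpha\in[a_-,a_+]$, put $\gamma=B\max\{\alpha-a_-,a_+-\alpha\}$. Then*

$$
\big|\sigma^2_{\rm NN}(x|\mathcal X)-\alpha\,\sigma^2_{\rm NTKGP}(x|\mathcal X)\big|\ \le\ \gamma\Big(1+\sqrt{nB/\lambda}\Big)^2\ \le\ \gamma+\frac{2n\gamma B}{\lambda}+\frac{n\gamma B^2}{\lambda^2}.
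$$

*Proof.* Let $w=\Theta_{\mathcal X}^{-1}\Theta_{\mathcal Xx}$, and let $v=(1,-w)$ be indexed by the list $Z=(x,\mathcal X)$. Equations (1) and (2) read

$$
\sigma^2_{\rm NN}=v^\top\mathcal K_Zv,\qquad \sigma^2_{\rm NTKGP}=v^\top\Theta_Zv=\Theta(x,x)-w^\top\Theta_{\mathcal X}w .
$$

The second form is nonnegative, so $\lambda\|w\|_2^2\le w^\top\Theta_{\mathcal X}w\le B$. By Cauchy–Schwarz, $\|v\|_1\le1+\sqrt{nB/\lambda}$. By (3), every entry of $\mathcal K_Z-\alpha\Theta_Z$ lies in $[-\gamma,\gamma]$. Therefore

$$
\big|\sigma^2_{\rm NN}-\alpha\sigma^2_{\rm NTKGP}\big|=\big|v^\top(\mathcal K_Z-\alpha\Theta_Z)v\big|\le\gamma\|v\|_1^2\le\gamma\Big(1+\sqrt{nB/\lambda}\Big)^2 .
$$

Finally, $\lambda$ is at most any diagonal entry of $\Theta_{\mathcal X}$, so $B/\lambda\ge1$. Expanding the square gives the second inequality. $\square$

This completes the proof of Theorem 3.1.

### A.4. Relationship to the Original Statement

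These remarks check that Theorem A.2 contains the statement of [H]. They are not used in its proof.

**Constants with bias.** Take $t_\ell=\ell$. Then $c_\ell$ is the number $\hat r_-^{(\ell+1)}$ of [H], and $t_\ell c_\ell=(\ell-1)\rho(c_{\ell-1})$. So $A$ is exactly the lower bound for $\Theta/\mathcal K$ in their Theorem A.11. Their upper bound is $1+L/\rho(c_L)\ge L+1$.

**Constants without bias.** Take $t_\ell=1$, so that $c_\ell$ is the $\ell$-th iterate of $\rho$ at $-1$. The upper bound in their Theorem A.12 is $(L+1)/c_{L+1}\ge L+1$. Our value $L+1$ is attained at $z=z'$.

The derivation of their Theorem A.12 uses $\rho'(r_{j+1})$ where their recursion, and hence (6), has $\rho'(r_j)$. With this index corrected, their lower bound is $A-1+c_{L+1}\le A$. If one instead keeps the shifted index in both (6) and (7), our proofs hold verbatim, and $A-1+c_{L+1}$ is their bound as printed.

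**The factor $n$.** The proof in [H] bounds $\lambda_{\max}(\mathcal K_{\mathcal X}-\alpha\Theta_{\mathcal X})\,\|\Theta_{\mathcal Xx}\|_2^2$ by $n\gamma B^2$. The entrywise estimates used there give only $n\gamma\cdot nB^2$. Theorem A.2 shows that their final bound, linear in $n$, is nevertheless correct.

**The first layer.** The recursion of [H] starts from $\Theta_0=0$. The more usual convention for $L$ hidden layers takes $\Theta_0=\mathcal K_0$, $\mathcal K=\mathcal K_L$ and $\Theta=\Theta_L$. For $L\ge2$, Theorem A.2 then holds with $a_-=1/(L+1)$ and $a_+=3$.

Indeed, $\Theta$ again has $L+1$ terms, each at most $\mathcal K$. Only the term containing $\mathcal K_0$ can be negative. In that case $r_0=-\cos\vartheta$ with $\vartheta\in[0,\pi/2]$, and the term is at least $-(s_0/\pi)\,\vartheta\cos\vartheta$. Now $\vartheta\cos\vartheta\le\vartheta(\pi/2-\vartheta)<2/3$, while $\mathcal K\ge\mathcal K_2\ge s_1\rho(0)\ge s_0/\pi$. Hence $\Theta\ge\mathcal K/3$.

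## B. Proof of Theorem 3.2

For $\tau>0$, put

$$
w=(\Theta_{\mathcal X}+\tau^2I)^{-1}\Theta_{\mathcal Xx},\qquad\sigma_\tau^2=\Theta(x,x)-\Theta_{x\mathcal X}w .
$$

This is the variance in the theorem of Vakili et al. (2021) that [H] invoke. The ridge term is needed with noisy labels, because (2) vanishes on $\mathcal X$.

Train the linearized infinite-width network on the sum of squared errors plus $\tau^2\|\theta-\theta_0\|^2$, where $\theta_0$ is the initial value of the parameters $\theta$. Its output is $f_\tau(x)=f_0(x)+w^\top(\mathbf y-f_0(\mathcal X))$, where $f_0$ is a centered GP with covariance $\mathcal K$.

**Theorem B.1 (Formal Version of Theorem 3.2).** *Fix $x$, $\mathcal X$ and $\delta\in(0,1)$. Let $\mathbf y=f^*(\mathcal X)+\xi$, where $f^*$ has norm at most $B_*$ in the RKHS of $\Theta$. Suppose the $\xi_i$ are independent of each other and of $f_0$, with $\mathbb E e^{\eta\xi_i}\le e^{\eta^2R^2/2}$ for all real $\eta$. Then, with probability at least $1-2\delta$,*

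$$
|f^*(x)-f_\tau(x)|\le\Big[B_*+\max\{1,R/\tau\}\sqrt{2\log\delta^{-1}}\Big]\sigma_\tau .
$$

*Proof.* With $v=(1,-w)$ and $Z=(x,\mathcal X)$, direct expansion gives

$$
\sigma_\tau^2=v^\top\Theta_Zv+\tau^2\|w\|_2^2,\qquad f^*(x)-f_\tau(x)=v^\top f^*(Z)-\big(v^\top f_0(Z)+w^\top\xi\big).
$$

By the reproducing property and Cauchy–Schwarz, $|v^\top f^*(Z)|\le B_*\sqrt{v^\top\Theta_Zv}\le B_*\sigma_\tau$. The term in parentheses is sub-Gaussian with variance proxy $v^\top\mathcal K_Zv+R^2\|w\|_2^2$. Since $\Theta-\mathcal K$ is positive semidefinite, this proxy is at most $\max\{1,R/\tau\}^2\sigma_\tau^2$. The two-sided Chernoff bound completes the proof. $\square$
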